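\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\pfx}{pfx}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\obs}{obs}
\DeclareMathOperator{\view}{view}
\DeclareMathOperator{\pro}{pro}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\msg}{msg}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Strong}{\mathcal{S}}
\newcommand{\Weak}{\mathcal{W}}
\newcommand{\step}[1]{\par\noindent$\blacktriangleright$ \emph{#1}}

\begin{document}

\title{Non-conflicting Supervisor Synthesis with Causal Memory is Decidable for Regular Trace Languages on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
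\maketitle

\begin{abstract}
We consider non-terminating plants whose components synchronize on shared events. Every component has its own supervisor, and supervisors may exchange information only at shared events. We show that the existence of correct and \emph{non-conflicting} supervisors is decidable, and that finite-state supervisors suffice, if the architecture is tree-like, shared events are observable, and the plant and the specification are regular trace-closed languages. The complexity is non-elementary. If the non-conflicting requirement is imposed only on a given regular set of strings, the problem is undecidable, already for two components with unobservable private events.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{supervisory control theory} (SCT), a supervisor steers a discrete-event plant by disabling some of its events. Ramadge and Wonham developed the theory for terminating processes \cite{RW87}, and Thistle and Wonham carried it over to non-terminating ones \cite{TW94,Thistle95}. A non-terminating plant comes with a liveness property, and its supervisor has two duties. Every live behavior of the closed loop must satisfy the specification. Further, the supervisor must be \emph{non-conflicting}: every finite behavior of the closed loop must have a live continuation, which we call a \emph{witness}. Majumdar and Schmuck \cite{MS20} showed that these two duties form an \emph{obliging game} \cite{CHL10}, which brings the problem within reach of reactive synthesis.

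These results concern one supervisor which watches the whole plant. Many plants, however, are networks of components, and one would like to have a supervisor for each of them. If the supervisors cannot communicate, synthesis is undecidable \cite{Thistle05,Tripakis04}. Reactive synthesis offers a way around this obstacle, called \emph{causal memory}: components that execute a shared event may tell each other everything they know. Under this assumption, control is decidable when the components form a tree. This was proved by Genest, Gimbert, Muscholl and Walukiewicz for reachability \cite{GGMW13}, by Muscholl and Walukiewicz for local $\omega$-regular conditions \cite{MW14}, and recently by Lehaut, Muscholl and Piterman for \emph{tree-like} architectures, in which an event may be shared by any connected part of the tree \cite{LMP26}. All three results concern linear properties. They leave out the non-conflicting requirement, which is the point where SCT departs from reactive synthesis.

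The two methods do not combine directly. Obliging games are solved by letting the controller name the next move of a witness. A local supervisor cannot do this, because the right move may depend on events that happen concurrently elsewhere. Games on trees are solved by removing one leaf at a time, keeping only a finite summary of what the leaf did. This is harmless for a linear property, but it can destroy the witnesses (see Sec.~\ref{sec:example}).

Our main result, Thm.~\ref{thm:main}, is that the synthesis problem of \cite{MS20} is nevertheless decidable for distributed supervisors with causal memory, and that it has a finite-state solution whenever it has a solution. We assume that the architecture is tree-like, that shared events are observable, and that all languages are regular and \emph{trace-closed}, i.e., blind to the order of independent events. The languages may relate distant components, shared events may be controllable, and private events may be unobservable. Under the same assumptions, the result covers the classical non-blocking problem for terminating processes.

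The proof shows that a leaf needs to report only a finite summary of its behavior and \emph{one extra bit}. The bit carries no information about the state of the plant. It serves to keep witnesses apart, so that they can be built into the supervisors one after another. This argument needs a witness after \emph{every} string. If witnesses are demanded only after the strings of a given regular language, synthesis is undecidable, already for two components with unobservable private events (Thm.~\ref{thm:undec}). So the main result is not an instance of a general decidability theorem for branching-time requirements.

\smallskip
\textit{Other Related Work:}
The removal of a leaf, with its neighbor choosing a summary of the leaf's local strategy, is taken from \cite{GGMW13}; variants appear in \cite{MW14,LMP26}. Our summaries record which continuations remain available, as is done for the conflict preorder in compositional verification \cite{WM11}. To our knowledge, the extra bit and the construction in Sec.~\ref{sec:complete} are new.

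Linear control problems with causal memory are also decidable for series-parallel systems \cite{GLZ04} and, with a termination objective, for four components \cite{Gimbert17}. They are undecidable in general \cite{Gimbert22}. Global conditions have been studied for Petri games \cite{FGHO22}. Branching-time requirements are decidable for connectedly communicating plants \cite{MTY05}, in which two components that run for long without hearing from each other never interact again. We make no such assumption. For a single supervisor, partial observation is treated in \cite{TL09}, and faster algorithms for obliging games are given in \cite{HP24}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textit{Formal Languages.}
For a finite alphabet $\Sigma$ we put $\Sigma^\infty=\Sigma^*\cup\Sigma^\omega$. The finite prefixes of the words of a language $\LL$ form the set $\pfx(\LL)$. For a prefix-closed $L\subseteq\Sigma^*$, the set $\lim(L)$ contains the infinite words all of whose finite prefixes lie in $L$. Regular languages are given by finite automata or B\"uchi automata.

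\smallskip
\noindent\textit{Architectures.}
An \emph{architecture} consists of a finite set $I$ of \emph{components} and a finite alphabet $\Sigma$ of \emph{events}, where each event $\sigma$ has a non-empty \emph{domain} $\dom(\sigma)\subseteq I$. We put $\Sigma_p=\{\sigma\mid p\in\dom(\sigma)\}$. An event is \emph{private} if its domain is a singleton, and \emph{shared} otherwise. The architecture also fixes a set $\Sigma_{uo}$ of \emph{unobservable} events, \emph{all of which are private}. We put $\Sigma_o=\Sigma\setminus\Sigma_{uo}$ and write $\obs(s)$ for the projection of $s$ to $\Sigma_o$. The architecture is \emph{tree-like} if there is a tree with vertex set $I$ in which every domain is connected.

\smallskip
\noindent\textit{Traces and Views.}
Two words in $\Sigma^\infty$ are \emph{equivalent} if their projections to $\Sigma_p$ agree for every $p\in I$. A language is \emph{trace-closed} if it is a union of equivalence classes. If $L$ is prefix-closed and trace-closed, then $\lim(L)$ is trace-closed.

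Let $k$ be an observable position of a word. Its \emph{past} consists of all $j$ for which there are observable positions $j=j_0<\dots<j_n=k$, $n\ge0$, such that consecutive ones carry events with intersecting domains. The \emph{view} of $k$ is the subword on its past, taken up to equivalence. Equivalence and views depend only on which pairs of domains intersect; see \cite{DR95} for background. For $s\in\Sigma^*$ we write $\view_p(s)$ for the view of the last observable event of $p$ in $s$, and put $\view_p(s)=\varepsilon$ if there is none.

A map from views to a finite set is \emph{finite-state} if it can be computed as follows. Every component has a finite memory with a fixed initial content. When an observable event $\sigma$ occurs, the value of the map and the new memories of the components in $\dom(\sigma)$ are determined by $\sigma$ and the old memories of these components. No other memory changes.

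\smallskip
\noindent\textit{Monoids.}
Given finitely many regular languages of finite or infinite words, one can compute a morphism $\eta$ into a finite monoid which \emph{recognizes} them \cite{PP04}. This means that membership of a finite word $u$ depends only on $\eta(u)$, and membership of an infinite product $u_0u_1\dots$ of non-empty words depends only on the sequence $\eta(u_0),\eta(u_1),\dots$.

A finite word $u$ has the single \emph{value} $\eta(u)$. An infinite word has the \emph{value} $(m,e)$ if $me=m$, $ee=e$, and it is a product $u_0u_1\dots$ of non-empty words with $\eta(u_0)=m$ and $\eta(u_j)=e$ for $j\ge1$. By Ramsey's theorem, every infinite word has at least one value.

\smallskip
\noindent\textit{Labeled Trees.}
We use Rabin's theorem in the following form \cite{Rabin69,Thomas97}. Given finite sets $D$ and $\Lambda$ and a sentence of monadic second-order logic (MSO), one can decide whether some $\Lambda$-labeling of the tree $D^*$ satisfies it. If so, one can compute such a labeling which is generated by a finite automaton. For a bounded number of quantifier alternations, this takes elementary time.

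\section{The Distributed Synthesis Problem}\label{sec:problem}

\subsection{Problem Statement}

Fix an architecture and a set $\Sigma_{uc}\subseteq\Sigma$ of uncontrollable events. A \emph{plant} is a pair $(L_P,\LL_P)$, where $L_P\subseteq\Sigma^*$ is non-empty and prefix-closed, $\LL_P\subseteq\Sigma^\omega$, and $\pfx(\LL_P)\subseteq L_P$. A \emph{specification} is a language $\LL_S\subseteq\Sigma^\omega$.

The \emph{control patterns} of component $p$ form the set $\Gamma_p=\{\gamma\subseteq\Sigma_p\mid\Sigma_{uc}\cap\Sigma_p\subseteq\gamma\}$. A \emph{distributed supervisor} is a family $f=(f_p)_{p\in I}$, where $f_p$ assigns a pattern in $\Gamma_p$ to $\varepsilon$ and to every view. It \emph{enables} $\sigma$ after $s$ if $\sigma\in f_p(\view_p(s))$ for all $p\in\dom(\sigma)$. Let $L_f$ be the set of finite words in which every event is enabled when it occurs, and let $\LL_f=\lim(L_f)$. We call $f$ finite-state if the map $t\mapsto(f_p(t))_{p\in I}$ on views is.

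\begin{problem}[Distributed Supervisor Synthesis]\label{prob:sct}
Given an architecture, the set $\Sigma_{uc}$, a plant $(L_P,\LL_P)$ and a specification $\LL_S$, where all three languages are regular and trace-closed, compute a distributed supervisor $f$ with
\begin{subequations}
\begin{align}
&\emptyset\neq\LL_f\cap\LL_P\subseteq\LL_S,\label{eq:spec}\\
&L_f\cap L_P\subseteq\pfx(\LL_f\cap\LL_P),\label{eq:nonconf}
\end{align}
\end{subequations}
or report that there is none.\hfill$\triangleleft$
\end{problem}

Conditions \eqref{eq:spec} and \eqref{eq:nonconf} are those of \cite{MS20}, whose problem is the case of one component and no unobservable events.

\begin{theorem}\label{thm:main}
Problem~\ref{prob:sct} is decidable on tree-like architectures. If such an instance has a solution, then a finite-state solution exists and can be computed.
\end{theorem}

The proof occupies Sec.~\ref{sec:games} and Sec.~\ref{sec:solve}.

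\begin{remark}
The languages of a synchronous product of automata over the alphabets $\Sigma_p$, each with its own acceptance condition, are trace-closed. So is every Boolean combination of $\omega$-regular properties of the projections. Global states of a product of deterministic automata can be forbidden, too. One adds an uncontrollable event with domain $I$ which is possible in these states and leads to a deadlock. This keeps the architecture tree-like.
\end{remark}

\subsection{A Special Case: Terminating Processes}

In the classical setting, one has marked languages $L_{mP}\subseteq L_P$ and $L_{mS}$ of finite words. One asks for $L_f\cap L_{mP}\subseteq L_{mS}$ and for the non-blocking property $L_f\cap L_P=\pfx(L_f\cap L_{mP})$. Add an observable, uncontrollable event $\dagger$ with domain $I$. Then these two conditions are \eqref{eq:spec} and \eqref{eq:nonconf} for the plant $(L_P\cup L_{mP}\dagger^*,\,L_{mP}\dagger^\omega)$ and the specification $L_{mS}\dagger^\omega$. Hence Thm.~\ref{thm:main} also solves the non-blocking problem for regular trace-closed languages on tree-like architectures.

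\subsection{A Simple Example}\label{sec:example}

Two components share one event $\sharp$. The language $L_P$ contains the words whose two projections are prefixes of words in
\[
\big((a+b)\,\sharp\,(x_1+x_2)\big)^\omega
\ \text{ and }\
(\tau_1+\tau_2)\big(\sharp\,(y_1+y_2)\big)^\omega.
\]
The events $x_i,y_i$ are the controllable ones, and $\tau_1,\tau_2$ are the unobservable ones. The specification $\LL_S\subseteq\lim(L_P)$ demands that both components use the same index after every $\sharp$. A word of $\lim(L_P)$ lies in $\LL_P$ if it violates $\LL_S$, or if it contains $\tau_i$ and the index $i$ is used in almost all rounds.

A solution has to enable exactly one common index in every round. Suppose that the supervisors ignore the difference between $a$ and $b$. Then all infinite words of the closed loop have the same sequence of indices, so $\tau_1$ or $\tau_2$ has no witness. On the other hand, choosing index $1$ after $a$ and index $2$ after $b$ solves the problem.

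Neither the plant nor the specification distinguishes $a$ from $b$. Yet the first supervisor must tell the second which of them occurred. This is the purpose of the extra bit in Sec.~\ref{sec:solve}.

\subsection{An Undecidable Variant}

In the spirit of generalized non-blocking \cite{ML08}, one may demand witnesses only after the strings of a given language $K\subseteq L_P$, and replace \eqref{eq:nonconf} by
\begin{equation}\label{eq:partial}
L_f\cap K\subseteq\pfx(\LL_f\cap\LL_P).
\end{equation}

\begin{theorem}\label{thm:undec}
Given an instance of Problem~\ref{prob:sct} with two components, possibly with unobservable private events, and a regular, trace-closed and prefix-closed $K\subseteq L_P$, it is undecidable whether some distributed supervisor satisfies \eqref{eq:spec} and \eqref{eq:partial}.
\end{theorem}

\begin{proof}
Let $\Theta$ be a finite set of tiles and $D_1,D_2\subseteq\Theta^2$. A \emph{tiling} is a map $T:\mathbb{N}^2\to\Theta$ with $(T(n),T(n+e_p))\notin D_p$ for all $n$ and $p\in\{1,2\}$, where $e_p$ is the $p$-th unit vector. The existence of a tiling is undecidable \cite{Berger66}.

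The components share an event $\sharp$. The private events of component $p$ are a tick $a_p$, a copy $\Theta_p$ of $\Theta$, and the \emph{modes}, namely $\circ_p$ and one event for each element of $D_p$. Only tiles are controllable, and only modes are unobservable. A word lies in $L_P$ if, for both $p$, its projection is a prefix of a word in
\[
a_p^*\,(\circ_p+D_p+D_p\,a_p)\;\sharp\;\Theta_p\;a_p^*.
\]
It lies in $K$ if, in addition, neither projection continues after its mode.

Call a word of $\lim(L_P)$ \emph{complete} if it contains a tile of each component. It \emph{fails} if both tiles are the same $\theta$, one component has the mode $\circ$, the other has a mode $(\theta_0,\theta_1)$ followed by $j\in\{0,1\}$ ticks before $\sharp$, and $\theta=\theta_j$. Let $\LL_P$ consist of the complete words that do not fail, and let $\LL_S$ consist of the complete words with equal tiles. All these languages are regular and trace-closed.

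Let $f$ satisfy \eqref{eq:spec} and \eqref{eq:partial}. After $\sharp$, both supervisors have the view $a_1^{n_1}a_2^{n_2}\sharp$, whatever the modes were. By \eqref{eq:partial} for the modes $\circ_1,\circ_2$, each of them enables a tile at this view. Complete words with different tiles lie in $\LL_P\setminus\LL_S$. Hence both enable the same single tile $T(n_1,n_2)$. Now consider a word of $K$ with tick counts $n$, a mode $(\theta_0,\theta_1)\in D_p$ in component $p$, and the mode $\circ$ in the other. It has a witness iff $T(n)\ne\theta_0$ or $T(n+e_p)\ne\theta_1$. So $T$ is a tiling.

Conversely, given a tiling $T$, let both supervisors enable only the tile $T(n_1,n_2)$ at the view above. Every word of $K$ extends to a word of $K$ with two modes. If exactly one of them is $\circ$, this word has a witness by the equivalence just stated. Otherwise every complete continuation is a witness. This gives \eqref{eq:partial}, and \eqref{eq:spec} follows as the tiles always agree.
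\end{proof}

\section{From Supervisors to Distributed Games}\label{sec:games}

We first pass to a class of games that is closed under the removal of a leaf.

\subsection{Distributed Obliging Games}

Fix an architecture and a finite non-empty set $\Lambda$ of \emph{outputs}. The \emph{annotated} alphabet is $\hat\Sigma=\Sigma_{uo}\cup(\Sigma_o\times\Lambda)$. Its letters inherit the domains of their events, which defines equivalence of annotated words. Observations and views of annotated words are those of the underlying words over $\Sigma$.

\begin{definition}\label{def:game}
A \emph{distributed obliging game} is a triple $G=(L,\Strong,\Weak)$ of regular trace-closed languages $L\subseteq\hat\Sigma^*$ and $\Strong,\Weak\subseteq\hat\Sigma^\omega$. The language $L$ is non-empty, prefix-closed and \emph{receptive}: if $\alpha\,(\sigma,\lambda)\in L$, then $\alpha\,(\sigma,\lambda')\in L$ for all $\lambda'\in\Lambda$.
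\end{definition}

A \emph{strategy} $h$ maps views to outputs. An annotated word \emph{complies} with $h$ if every observable position with view $t$ carries the output $h(t)$. A \emph{play} of $h$ is a compliant word in $L\cup\lim(L)$. Following \cite{CHL10}, we call $h$ \emph{gracious} if
\begin{compactenum}[(i)]
\item every infinite play of $h$ lies in $\Strong$, and
\item every finite play of $h$ has a \emph{witness}, i.e., it is a prefix of an infinite play of $h$ in $\Weak$.
\end{compactenum}
Receptiveness says that an output can affect later events, but not the event at which it is issued.

\subsection{Supervisor Synthesis as a Distributed Game}

\begin{proposition}\label{prop:game}
From an instance of Problem~\ref{prob:sct} one can compute finitely many games on the same architecture such that the instance has a solution iff one of them has a gracious strategy. A finite-state gracious strategy yields a finite-state solution.
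\end{proposition}

\begin{proof}
Let $\Lambda=\prod_p\Gamma_p$. We define one game for each $\lambda_0\in\Lambda$. At a position of an annotated word, the \emph{current pattern} of $p$ is the $p$-th entry of the output at the latest earlier observable event of $p$, or of $\lambda_0$ if there is none. Let $L$ contain the annotated words whose underlying word lies in $L_P$ and in which every event belongs to the current patterns of all components in its domain. Let $\Strong$ and $\Weak$ contain the annotations of the words in $(\Sigma^\omega\setminus\LL_P)\cup\LL_S$ and in $\LL_P$, respectively. The condition on current patterns is a regular property of the projections and does not refer to the last output. So this is a game.

Let $h$ and $f$ correspond if $h(t)=(f_p(t))_p$ for all views $t$ and $\lambda_0=(f_p(\varepsilon))_p$. Then deleting outputs is a bijection from the finite plays of $h$ to $L_f\cap L_P$. As $\LL_P\subseteq\lim(L_P)$, condition (i) is the inclusion in \eqref{eq:spec} and condition (ii) is \eqref{eq:nonconf}. Non-emptiness follows from \eqref{eq:nonconf} for the empty word.
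\end{proof}

\section{Solving Games on Trees}\label{sec:solve}

Fix a game $G=(L,\Strong,\Weak)$ on a tree-like architecture, and a morphism $\eta:\hat\Sigma^*\to M$ which recognizes $L$, $\lim(L)$, $\Strong$ and $\Weak$. Let $r$ be a leaf of the tree, or its only vertex. We write $B$ for the set of private events of $r$, $B_o$ for the observable ones, and $\hat B$ for their annotated alphabet. A \emph{meeting} is a shared event whose domain contains $r$.

\subsection{Plans}\label{sec:plans}

Between two meetings, $r$ learns nothing about the other components. Its decisions in this period form a \emph{plan}, i.e., a map $g:B_o^+\to\Lambda$. A word $u\in\hat B^\infty$ \emph{obeys} $g$ if each of its observable letters carries the output $g(v)$, where $v$ is the observation of $u$ up to and including this letter.

\begin{definition}\label{def:type}
Let $g$ be a plan, $v\in B_o^*$, and let $u$ be a finite word obeying $g$.
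\begin{compactitem}
\item The \emph{profile} $\pro_g(v)\subseteq M$ contains $\eta(u')$ for all finite $u'$ that obey $g$ and have observation $v$.
\item For $\pi\subseteq M$, the number $n_g(\pi)\in\{0,1,2\}$ counts the words of $B_o^*$ with profile $\pi$, where $2$ stands for at least two.
\item The \emph{message} $\msg_g(v)$ is $(\pro_g(v),1)$ if $v$ is the length-lexicographically first word with its profile, and $(\pro_g(v),2)$ otherwise.
\item The set $\opt_g(u)$ of \emph{options} contains the values of all finite and infinite words that obey $g$ and have $u$ as a prefix.
\end{compactitem}
The \emph{type} of $g$ consists of the function $n_g$ and the set of all pairs $(\eta(u),\opt_g(u))$.
\end{definition}

There are finitely many types. If $g$ and $g'$ have the same type, then $\opt_g(\varepsilon)$ is a set of options of $g'$. Hence every word obeying $g$ shares a value with a word obeying $g'$.

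\begin{lemma}\label{lem:plans}
One can compute a finite set $\Pi$ which contains one plan of every type that occurs, together with finite automata that compute $g$ and $\msg_g$ for each $g\in\Pi$.
\end{lemma}

\begin{proof}
Regard $g$ as a labeling of the tree $B_o^*$. For an automaton over $\hat B$, consider the graph of all pairs $(v,x)$ of a node and a state. A transition from $x$ to $x'$ on an unobservable letter gives an edge to $(v,x')$, and one on $(b,g(vb))$ gives an edge to $(vb,x')$. A set of vertices of this graph is a tuple of sets of nodes. So reachability, and the existence of a path through infinitely many accepting states, are expressible in MSO.

Taking $M$ itself as the automaton, we can express $m\in\pro_g(v)$, and thus the value of $n_g(\pi)$. The set $\opt_g(u)$ depends only on $\obs(u)$ and $\eta(u)$, since $me=m$ allows us to take the first factor in the definition of a value longer than $u$. Membership of a given value in this set is the existence of a path as above. Hence having a given type is an MSO property of $g$, with a number of quantifier alternations bounded by an absolute constant.

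Rabin's theorem tells us which types occur and provides a plan generated by an automaton for each. For such a plan, $\pro_g$ is computed by a subset construction. The second entry of $\msg_g$ only singles out finitely many words, which can be computed.
\end{proof}

We decompose an annotated word as follows. Its \emph{skeleton} is obtained by deleting the letters of $\hat B$. Its $k$-th \emph{segment} consists of the letters of $\hat B$ before the $k$-th meeting and after all earlier meetings. If there are finitely many meetings, the remaining letters of $\hat B$ form the \emph{tail}, which may be empty, finite or infinite. Two words are \emph{similar} if they have the same skeleton, their $k$-th segments have the same image under $\eta$ for all $k$, and their tails, if present, share a value.

\begin{lemma}\label{lem:similar}
Similar words agree on membership in each of $L$, $\lim(L)$, $\Strong$ and $\Weak$.
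\end{lemma}

\begin{proof}
Both words are finite or both are infinite. In each of them, place every segment directly before the meeting that ends it. Let $z$ be the part of the skeleton after all meetings. Place a finite tail directly before $z$. Cut an infinite tail into factors according to the shared value, and alternate these factors with the letters of $z$ as long as there are any. No projection changes, so by trace-closure no membership changes. The two rearranged words are products of factors with pairwise equal images, and $\eta$ recognizes the four languages.
\end{proof}

\subsection{Removing a Leaf}\label{sec:leaf}

Suppose that $r$ has a neighbor $q$. Since domains are connected, $q$ takes part in every meeting. We let $q$ choose plans from $\Pi$ on behalf of $r$, hide the private events of $r$, and attach a message to every meeting.

\begin{definition}\label{def:reduced}
The \emph{reduced architecture} has the components $I\setminus\{r\}$. Its alphabet $\Sigma'$ arises from $\Sigma$ by replacing each meeting $\sigma$ by the events $(\sigma,\mu)$ with $\mu\in2^M\times\{1,2\}$, which we also call meetings. In all domains, $r$ is renamed to $q$. The unobservable events are $\Sigma_{uo}\cup B$, and the outputs are $\Lambda'=\Lambda\times\Pi$.

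For $g_0\in\Pi$, let $\kappa$ be the following partial, letter-by-letter translation from $\hat\Sigma'$ to $\hat\Sigma$. It maintains a plan $g$ and a word $v\in B_o^*$, initially $g_0$ and $\varepsilon$.
\begin{compactitem}
\item On $b\in B_o$, it appends $b$ to $v$ and writes $(b,g(v))$.
\item On a meeting $(\sigma,\mu)$ with output $(\lambda,g')$, it is undefined unless $\mu=\msg_g(v)$. It writes $(\sigma,\lambda)$ and sets $g:=g'$ and $v:=\varepsilon$.
\item On any other observable event $\sigma$ with output $(\lambda,g')$, it writes $(\sigma,\lambda)$. Letters of $\Sigma_{uo}$ are copied.
\end{compactitem}
We put $G'(g_0)=(\kappa^{-1}(L),\kappa^{-1}(\Strong),\kappa^{-1}(\Weak))$.
\end{definition}

The reduced architecture is tree-like, and its unobservable events are private. By Lem.~\ref{lem:plans}, $\kappa$ needs only finitely many states. It reads and changes its state only on events of $q$, so it maps equivalent words to equivalent words or is undefined on both. Whether it is defined does not depend on the last output. Hence $G'(g_0)$ is a game in the sense of Def.~\ref{def:game}.

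\begin{theorem}\label{thm:leaf}
The game $G$ has a gracious strategy iff $G'(g_0)$ has one for some $g_0\in\Pi$. A finite-state gracious strategy for $G'(g_0)$ can be turned into one for $G$.
\end{theorem}

Both directions rest on the following property of an observable position in the skeleton of a word.
\begin{compactitem}
\item[($*$)] Its past in $G$ consists of its past in the reduced architecture, together with the observable letters of those segments whose closing meeting lies in this past.
\end{compactitem}
Indeed, a chain of positions can enter and leave the events of $B$ only at meetings, and any two meetings involve $q$.

We begin with the easier direction. Let $h'$ be a strategy for $G'(g_0)$. For $s\in\Sigma^\infty$ there is exactly one way to add messages and outputs to $s$ such that the result $\alpha'$ complies with $h'$ and $\kappa(\alpha')$ is defined. We call $\obs(\alpha')$ the \emph{report} of $s$, and also of $\kappa(\alpha')$.

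\begin{lemma}\label{lem:sound}
There is a strategy $\tilde h$ for $G$ whose compliant words are exactly the words $\kappa(\alpha')$. It is gracious iff $h'$ is, and it is finite-state if $h'$ is.
\end{lemma}

\begin{proof}
By induction on positions, the output at a position, and at a meeting also the message and the new plan, depend only on the view in $G$. For an event of $B_o$, the output is determined by the plan chosen at the preceding meeting, or $g_0$, and by the events of $B_o$ since then. The same data determine the message of a meeting. All remaining outputs and plans are determined by the view in the report, which by ($*$) is determined by the view in $G$. This defines $\tilde h$.

The map $\kappa$ is a bijection between the plays of $h'$ and those of $\tilde h$. It respects prefixes and both winning conditions, which gives the second claim. For the third, every $p\ne r$ keeps its memory from $h'$, while $r$ stores the current plan and the states of its automata. At a meeting, $r$ supplies the message and receives the next plan.
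\end{proof}

\subsection{Preserving Witnesses}\label{sec:complete}

For the converse, fix a gracious strategy $h$ for $G$. If $t$ is empty or a view ending in a meeting, let $g_t$ be the plan $v\mapsto h(tv)$. For any plan $g$, let $\bar g$ be the member of $\Pi$ with the same type. We construct a gracious strategy for $G'(\bar g_\varepsilon)$. It replaces each message by a behavior of $r$ and then consults $h$. The difficulty lies in the choice of these replacements.

\smallskip
\noindent\textit{Decoders.}
A \emph{record} is a view of the reduced architecture that ends in a meeting. Its \emph{rank} is the number of meetings it contains. The \emph{records of a word} are the views of its meetings. As all meetings involve $q$, the $k$-th record of a word has rank $k$ and determines all earlier ones.

Let $c$ be a partial map from records to $B_o^*$. It \emph{covers} a finite or infinite word $w$ of observable events of $\Sigma'$ if it is defined on all records of $w$. In this case, $c[w]\in\Sigma_o^\infty$ is obtained by replacing every meeting $(\sigma,\mu)$ with view $t$ by $c(t)\,\sigma$. By ($*$), if a position of $w$ has the view $t$, then the corresponding position of $c[w]$ has the view $c[t]$.

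\begin{definition}\label{def:decoder}
The map $c$ is a \emph{decoder} if every record $t$ in its domain is covered by $c$ and satisfies
\begin{equation}\label{eq:decoder}
\pro_g(c(t))=\pi\quad\text{for } g=g_{c[t^-]},
\end{equation}
where $(\pi,i)$ is the last message of $t$, and $t^-$ is the preceding record of $t$, or $\varepsilon$ if there is none. A decoder is \emph{thin} if its domain consists of the records of finitely many words, each finite or infinite.
\end{definition}

A decoder defines a strategy $h'$ on the views it covers, by
\begin{equation}\label{eq:hprime}
h'(t)=\big(h(c[t]),\ \bar g_{c[t]}\big).
\end{equation}
If $t$ is not a record, the second entry is irrelevant and we take $\bar g_\varepsilon$. Extending $c$ does not change these values. As in Lem.~\ref{lem:sound}, $h'$ induces $\tilde h$, which is thereby determined on all words whose report is covered.

\smallskip
\noindent\textit{Old vs.\ New Words.}
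Let $w$ be covered by $c$, with records $t_1,t_2,\dots$ and messages $\mu_1,\mu_2,\dots$. Put $t_0=\varepsilon$ and $g^k=g_{c[t_k]}$. Consider an annotated word of $G$ whose skeleton has the observation $w$ without its messages, and carries the output $h(c[t])$ at each position whose view in $w$ is $t$. Let $u_1,u_2,\dots$ be its segments. If $w$ has a finite number $n$ of meetings, let $u$ be its tail. We call the word
\begin{compactitem}
\item \emph{old over $w$} if each $u_k$ obeys $g^{k-1}$ and has the observation $c(t_k)$, and $u$ obeys $g^n$;
\item \emph{new over $w$} if each $u_k$ obeys $\bar g^{k-1}$ and its observation has the message $\mu_k$ under this plan, and $u$ obeys $\bar g^n$.
\end{compactitem}
Old words comply with $h$, by the definition of $g_t$ and the above description of the views of $c[w]$. By \eqref{eq:hprime} and Def.~\ref{def:reduced}, the new words over $w$ are exactly the words that comply with $\tilde h$ and have the report $w$.

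\begin{lemma}\label{lem:old}
Every new word $\alpha$ over $w$ is similar to an old word $\beta$ over $w$. If $\alpha$ is finite, one can choose $\beta$ such that the two tails have the same options under their respective plans. If $\alpha$ has an empty tail, one can choose $\beta$ with an empty tail.
\end{lemma}

\begin{proof}
Let $u_k$ be a segment of $\alpha$ and $\mu_k=(\pi,i)$. Then $\eta(u_k)\in\pi$. By \eqref{eq:decoder}, some word obeying $g^{k-1}$ has the observation $c(t_k)$ and the image $\eta(u_k)$. We take it as the $k$-th segment of $\beta$ and keep the skeleton. A suitable tail exists because $g^n$ and $\bar g^n$ have the same type, and the empty word obeys every plan.
\end{proof}

This lemma will give condition (i) for every choice of the decoder. Condition (ii) needs a careful choice, which we make for one string at a time.

\begin{lemma}\label{lem:stage}
Let $c$ be a thin decoder and $s\in\Sigma^*$. Then $c$ extends to a thin decoder which covers the report of $s$ and has the following property. If the annotation of $s$ by $\tilde h$ lies in $L$, then it is a prefix of a new word in $\lim(L)\cap\Weak$.
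\end{lemma}

\begin{proof}
We proceed in four steps.

\step{Twins.}
Call two records \emph{twins} if they differ exactly in the bit of their last message. Twins have the same rank, so they are not records of the same word. Suppose that the $k$-th records of two words are twins. Then their earlier records are equal, and their later records differ in a message that is not the last. So two words account for at most one pair of twins. As $c$ is thin, there is a number $R$ such that
\begin{equation}\label{eq:twins}
\text{$c$ is not defined on any two twins of rank above $R$.}
\end{equation}
In \eqref{eq:twins}, $c$ always means the decoder we started with.

\step{Covering $s$.}
We annotate $s$ from left to right. Suppose that we reach a meeting whose record $t$ is not yet in the domain. Its message $(\pi,i)$ is produced by $\bar g$, where $g=g_{c[t^-]}$. Hence $n_g(\pi)=n_{\bar g}(\pi)\ge1$, and we can choose $c(t)$ according to \eqref{eq:decoder}. This determines the annotation $\alpha$ of $s$. If $\alpha\notin L$ we are done, so let $\alpha\in L$.

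\step{Passing the twins.}
We show that a finite new word $\alpha\in L$ extends either to a new word in $\lim(L)\cap\Weak$, or to a finite new word in $L$ which has one more meeting and ends with it.

By Lem.~\ref{lem:old}, take a similar old word $\beta$ whose tail has the same options. By Lem.~\ref{lem:similar}, $\beta$ is a play of $h$. So it has a witness $\beta\beta_1$. Let $\beta_2$ be the part of $\beta_1$ before its first meeting, or all of $\beta_1$ if there is none. The tail of $\beta\beta_2$ has a value, which is an option of the tail of $\beta$. Thus the tail of $\alpha$ has an extension which obeys the current plan of $\tilde h$ and has the same value. Interleave the added letters with the skeleton of $\beta_2$, and call the result $\alpha_2$. No record has been added, so $\beta\beta_2$ is old and $\alpha\alpha_2$ is new over the same covered word, and the two are similar.

If $\beta_2=\beta_1$, then $\alpha\alpha_2\in\lim(L)\cap\Weak$ by Lem.~\ref{lem:similar}. Otherwise, let $(\sigma,\lambda)$ be the meeting that follows $\beta_2$. Then $\alpha\alpha_2(\sigma,\lambda)$ is similar to $\beta\beta_2(\sigma,\lambda)$ and lies in $L$. We extend the decoder to the record of this meeting as in the previous step, if necessary. The output $\lambda'$ of $\tilde h$ at this meeting may differ from $\lambda$, but $\alpha\alpha_2(\sigma,\lambda')\in L$ by receptiveness.

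We apply this argument up to $R+1$ times. Unless we are done, we obtain a new word in $L$, again called $\alpha$, which ends with a meeting and has more than $R$ meetings.

\step{Copying a witness.}
Let $w$ be the report of $\alpha$. Take a similar old word $\beta$ over $w$ with an empty tail, and a witness $\beta\beta_1$ under $h$. We extend $w$ and the decoder such that $\beta\beta_1$ becomes old over $w$.

To this end, we append the observable events of the skeleton of $\beta_1$ to $w$, one at a time. At a meeting we have to select a message. Let $v$ be the observation of the segment of $\beta\beta_1$ that ends there, let $g$ be the plan of $h$ during this segment, and let $\pi=\pro_g(v)$. Let $t'$ and $t''$ be the records that result from the messages $(\pi,1)$ and $(\pi,2)$. All earlier segments of $\beta\beta_1$ are already decoded correctly, so $g$ is the plan that occurs in \eqref{eq:decoder} for both records.

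\noindent$\triangleright$ If $n_g(\pi)=1$, we select $(\pi,1)$. If the decoder is defined on $t'$, its value is $v$ by \eqref{eq:decoder}. Otherwise we give it this value.

\noindent$\triangleright$ If $n_g(\pi)=2$, the decoder is undefined on $t'$ or on $t''$. Indeed, they are twins of rank above $R$, so \eqref{eq:twins} applies, and all records added during this proof have a smaller rank. We select a message whose record is undefined and give this record the value $v$.

In the limit, $\beta\beta_1$ is old over $w$. Consider a segment $u$ of $\beta_1$ with its plan $g$ and its selected message $(\pi,i)$. We have $i\le n_g(\pi)=n_{\bar g}(\pi)$, so some $v'\in B_o^*$ has this message under $\bar g$. Since $\eta(u)\in\pi$, some word obeying $\bar g$ has the observation $v'$ and the image $\eta(u)$. We replace $u$ by this word, for all segments of $\beta_1$. If there is a tail, obeying a plan $g$, we replace it by a word that obeys $\bar g$ and shares a value with it. This turns $\beta_1$ into a word $\alpha_1$ such that $\alpha\alpha_1$ is new over $w$ and similar to $\beta\beta_1$. By Lem.~\ref{lem:similar}, it lies in $\lim(L)\cap\Weak$.

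In every case, all records added to the decoder are records of a single word. So the decoder is still thin.
\end{proof}

\begin{proposition}\label{prop:complete}
If $h$ is gracious for $G$, then $G'(\bar g_\varepsilon)$ has a gracious strategy.
\end{proposition}

\begin{proof}
Start with the empty decoder and apply Lem.~\ref{lem:stage} to all words of $\Sigma^*$ in turn. The union of the resulting decoders is a decoder. It covers the report of every finite word, and hence of every infinite word. Define $h'$ by \eqref{eq:hprime}, and arbitrarily on views that are not covered.

An infinite play of $\tilde h$ is a new word. By Lem.~\ref{lem:old} and Lem.~\ref{lem:similar} it is similar to an infinite play of $h$, and so it lies in $\Strong$. A finite play of $\tilde h$ received a witness when its underlying word was treated, and later extensions of the decoder do not affect this witness. Thus $\tilde h$ is gracious, and so is $h'$ by Lem.~\ref{lem:sound}.
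\end{proof}

Lem.~\ref{lem:sound} and Prop.~\ref{prop:complete} together prove Thm.~\ref{thm:leaf}.

\begin{remark}
While passing the twins, the decoder may replace the behavior of $r$ by one that the current witness did not use. We then drop this witness and ask $h$ for another one. Under \eqref{eq:partial}, there need not be another one. This is the point at which the proof stops working for the problem of Thm.~\ref{thm:undec}.
\end{remark}

\subsection{Algorithm}\label{sec:algorithm}

An instance of Problem~\ref{prob:sct} on a tree-like architecture can now be solved as follows.
\begin{compactenum}
\item Construct the games of Prop.~\ref{prop:game}.
\item While some game $G$ has more than one component, choose a leaf, compute $\Pi$ by Lem.~\ref{lem:plans}, and replace $G$ by the games $G'(g_0)$ with $g_0\in\Pi$.
\item For each remaining game, compute $\Pi$ for its only component and test whether $\Pi$ contains a gracious strategy.
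\item If all tests fail, report that there is no solution.
\item Otherwise, translate such a strategy back by Lem.~\ref{lem:sound} and Prop.~\ref{prop:game}.
\end{compactenum}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
With one component, a strategy is a plan and every word is its own tail. By Lem.~\ref{lem:similar}, any value of a word determines to which of the four languages it belongs. Hence a plan is gracious iff every pair $(m,O)$ in its type has two properties. First, $O$ contains no value of a word in $\lim(L)\setminus\Strong$. Second, if $m\in\eta(L)$, then $O$ contains a value of a word in $\lim(L)\cap\Weak$. These properties are decidable and depend only on the type. So step 3 finds a finite-state gracious strategy whenever the game has any gracious strategy. The claim follows from Thm.~\ref{thm:leaf} and Prop.~\ref{prop:game}.
\end{proof}

The decoder appears only in the correctness proof and is never computed. Each removal of a leaf costs a bounded number of exponentials, so the running time is bounded by a tower of exponentials of height $O(|I|)$.

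No elementary bound is possible. By \cite{GGMW13}, the following problem is non-elementary on trees: given a deterministic asynchronous automaton whose final local states have no outgoing transitions, decide whether some distributed supervisor makes every maximal execution end with all components in final states. To reduce it to Problem~\ref{prob:sct}, add a private uncontrollable \emph{idle} event to each component, as a loop on its final states. Let $L_P$ be the language of the resulting automaton, and let $\LL_S$ consist of the words of $\lim(L_P)$ that contain all idle events. Let $\LL_P$ consist of $\LL_S$ and the words of $\lim(L_P)$ with infinitely many events that are not idle. Then \eqref{eq:spec} excludes infinite executions of the given automaton, and \eqref{eq:nonconf} excludes that an execution stops before all components are final.

Finally, the decision procedure does not need the components themselves to form a tree. The \emph{dependence graph} of an architecture joins two events if their domains intersect.

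\begin{proposition}
It is decidable whether an instance of Problem~\ref{prob:sct} with a chordal dependence graph has a solution. This includes all instances with at most three components.
\end{proposition}

\begin{proof}
The maximal cliques of a chordal graph can be arranged in a tree such that the cliques containing any given vertex are connected \cite{Gavril74}. In the games of Prop.~\ref{prop:game}, we take these cliques as components, and the cliques containing an event as its domain. The dependence graph does not change, so neither do equivalence, views and strategies. A private event of $p$ lies only in the maximal clique $\Sigma_p$ and stays private. Hence steps 2 and 3 apply.

With at most three components, the shared events form a clique, and so do the neighbors of each private event. So there is no induced cycle of length at least four.
\end{proof}

Our proof uses that the meetings of a leaf are totally ordered. It remains open whether Problem~\ref{prob:sct} is decidable on every architecture on which the linear problem is, for instance on a ring of four components.

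\end{document}
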